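\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Proj}{\operatorname{Proj}}

\begin{document}

\title{A Short Convergence Proof for Distributed Optimal Control of Stand-alone DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Liu, Chen, Low and Mei proposed a saturated primal-dual controller for the conic relaxation of optimal power flow in stand-alone direct current (DC) microgrids. Their main theorem states that every trajectory converges to an optimal equilibrium. This paper gives a short proof under their hypotheses: increasing strongly convex costs, Slater's condition, positive loads, a common upper voltage limit, and an initial state within the operating limits with nonnegative cone multipliers. Firstly, some equilibrium is shown to have all its cone multipliers positive. Then one energy inequality is derived for a continuously differentiable function. Convergence follows by reading the controller equations in turn. No Jacobian matrix, discontinuous Lyapunov function, nonsmooth invariance principle or exactness theorem is used. Finally, a three-microgrid system with a periodic trajectory shows that the hypothesis on the loads cannot simply be dropped.
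\end{abstract}

\begin{IEEEkeywords}
DC microgrid, optimal power flow, primal-dual dynamics, saturation, convergence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{O}{ptimal} power flow (OPF) in a direct current (DC) network is nonconvex, but it has a second order cone relaxation that is exact under mild conditions, both with a substation \cite{Gan} and without one \cite{Li}. Primal-dual dynamics solve the relaxation through exchanges between neighbors. In \cite{Wang}, such dynamics are turned into a controller for stand-alone microgrids, with saturations that keep the commands within their limits at all times. The main result, \cite[Theorem 7]{Wang}, is that this controller converges to an optimal equilibrium.

Primal-dual dynamics have a well developed convergence theory. Strictly convex problems are treated in \cite{Feijer,CMC}, and local strong convexity is shown to suffice in \cite{CMLC}. Without strict convexity, oscillations may persist \cite{Holding}. They are excluded by an observability condition in \cite{You}, and by augmenting the inequality constraints under strict complementarity in \cite{Hauswirth}. However, in these works the primal velocity is either free or projected onto a tangent cone. The controller of \cite{Wang} combines a primal saturation with a discontinuous dual projection, and its Lagrangian is not strictly convex.

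To cope with this combination, \cite{Wang} uses the same method as \cite{WangII}. A Lyapunov function is built from the regularized gap function \cite{Fukushima} for each set of active projections, and is redefined at its discontinuities. Its decrease is derived from a $12\times12$ block Jacobian. An invariance principle for nonpathological functions \cite{Bacciotti} is then applied, and the invariant set is examined.

In this paper, we prove the same theorem with two elementary lemmas. Beyond calculus and basic convexity, the only tools are the Karush--Kuhn--Tucker (KKT) and Arzel\`a--Ascoli theorems. The hypotheses are those of \cite{Wang}, listed below as A0--A4, and they include its standing conditions of positive loads and equal upper voltage limits. The contributions are as follows.
\begin{itemize}
\item The discontinuous term is left out of the Lyapunov function. What remains is continuously differentiable, and monotonicity of the saddle field replaces the Jacobian.
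\item Some equilibrium is shown to have all cone multipliers positive. This forces every limit motion to be constant, and replaces a step of \cite{Wang} that is not justified as written (Remark~\ref{rem:gap}).
\item An example shows that convergence can fail if negative loads are admitted.
\end{itemize}

Sections II and III recall the network and the optimization problem. Section IV states the controller and the results. Section V gives the example, and Section VI concludes. The proofs are in the two appendices.

\section{Network Model}

The microgrids are the nodes $\mathcal N=\{1,\dots,n\}$ of a connected graph. We write $i\sim k$ for a line, $r_{ik}=r_{ki}>0$ for its resistance, and $N_i$ for the set of neighbors of $i$. Node $i$ has generation $p_i^g$, constant load $p_i^d$ and squared voltage $v_i$. Its droop law has a constant coefficient $k_i>0$, a constant reference $v_i^0$ and an adjustable set point $\hat p_i$. Each line carries two power flows $P_{ik},P_{ki}$ and one squared current $l_{ik}=l_{ki}$.

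With $\underline V_i>0$, the operating limits form the box
\[
X:=\{(p^g,v)\mid 0\le p_i^g\le\overline p_i^g,\ \underline V_i^2\le v_i\le\overline V_i^2,\ i\in\mathcal N\}.
\]
The network relations have the residuals
\begin{align*}
y_i&:=v_i+k_ip_i^g-v_i^0-k_i\hat p_i,\\
z_i&:=p_i^g-p_i^d-\sum\nolimits_{k\in N_i}P_{ik},\\
a_{ik}&:=P_{ik}+P_{ki}-r_{ik}l_{ik},\\
b_{ik}&:=v_i-v_k-r_{ik}(P_{ik}-P_{ki}),\\
g_{ik}&:=P_{ik}^2/v_i-l_{ik}.
\end{align*}
The following conditions are imposed on the whole of \cite{Wang} in its Section III-A. We give them a label.
\begin{itemize}
\item[\textbf{A0}:] $\overline V_1=\dots=\overline V_n$, and $p_i^d>0$ for all $i$.
\end{itemize}
A third standing condition there, positive total loss, will not be needed.

\section{Optimal Power Flow Problem}

The relaxed problem, in the variables $x_p:=(p^g,v,P,l,\hat p)$, is
\begin{align*}
\text{ESOCP:}\quad\min\ \ &\sum\nolimits_{i}\big(f_i(p_i^g)+\tfrac12y_i^2+\tfrac12z_i^2\big)\\
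\text{s.t.}\ \ &y=0,\ z=0,\ a=0,\ b=0,\\
&g\le0,\ (p^g,v)\in X,
\end{align*}
where $g$ contains both $g_{ik}$ and $g_{ki}$ for each line. We number the assumptions as in \cite{Wang}. Assumption A3 concerns the initial state and appears in the next section.
\begin{itemize}
\item[\textbf{A1}:] Each $f_i$ is $C^2$ with $f_i''\ge\alpha>0$, and is strictly increasing on $[-p_i^d,\infty)$.
\item[\textbf{A2}:] The unrelaxed OPF is feasible: some $(p^g,v)\in X$ has $p_i^g-p_i^d=\sum_{k\in N_i}(v_i-\sqrt{v_iv_k})/r_{ik}$ for all $i$.
\item[\textbf{A4}:] (Slater) ESOCP has a feasible point with all $g_{ik}<0$.
\end{itemize}
Assumption A2 is listed for comparison only, since A4 provides all the feasibility that we use.

\section{Control Scheme}

\subsection{Distributed Algorithm}

The dual variables are $x_d:=(\mu,\epsilon,\lambda,\gamma,\rho)$, and $x:=(x_p,x_d)$. Each line has one state $\lambda_{ik}=\lambda_{ki}$, one state $\gamma_{ik}=-\gamma_{ki}$, and two cone multipliers $\rho_{ik},\rho_{ki}$. The controller of \cite{Wang} reads
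\begin{subequations}\label{alg}
\begin{align}
\dot p_i^g&=\big[p_i^g-f_i'(p_i^g)+\mu_i-z_i-k_i(\epsilon_i+y_i)\big]_0^{\overline p_i^g}-p_i^g\label{alg:p}\\
\dot v_i&=\Big[v_i-y_i-\epsilon_i-\!\sum_{k\in N_i}\!\Big(\gamma_{ik}-\rho_{ik}\frac{P_{ik}^2}{v_i^2}\Big)\Big]_{\underline V_i^2}^{\overline V_i^2}\!-v_i\label{alg:v}\\
\dot P_{ik}&=z_i-\mu_i-\lambda_{ik}+r_{ik}\gamma_{ik}-2\rho_{ik}P_{ik}/v_i\label{alg:P}\\
\dot l_{ik}&=r_{ik}\lambda_{ik}+\rho_{ik}+\rho_{ki}\label{alg:l}\\
\dot{\hat p}_i&=k_i(\epsilon_i+y_i)\label{alg:hat}\\
\dot\mu_i&=-z_i,\quad\dot\epsilon_i=y_i,\quad\dot\lambda_{ik}=a_{ik},\quad\dot\gamma_{ik}=b_{ik}\label{alg:dual}\\
\dot\rho_{ik}&=[g_{ik}]^+_{\rho_{ik}}.\label{alg:rho}
\end{align}
\end{subequations}
The brackets in \eqref{alg:p} and \eqref{alg:v} clip their argument to the indicated interval. The quantity $[g_{ik}]^+_{\rho_{ik}}$ equals $g_{ik}$ if $\rho_{ik}>0$ or $g_{ik}>0$, and is zero otherwise. A trajectory is a locally absolutely continuous function on $[0,\infty)$ that satisfies \eqref{alg} almost everywhere (a.e.).
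\begin{itemize}
\item[\textbf{A3}:] $x(0)$ is finite, $(p^g(0),v(0))\in X$, and $\rho(0)\ge0$.
\end{itemize}
The sign condition is implicit in \cite{Wang}, which works with $\rho(t)\ge0$ for all $t$.

The Lagrangian of ESOCP is
\begin{align*}
L:={}&\sum\nolimits_i\big(f_i(p_i^g)+\tfrac12y_i^2+\tfrac12z_i^2+\epsilon_iy_i-\mu_iz_i\big)\\
&+\sum_{i\sim k,\ i<k}\big(\lambda_{ik}a_{ik}+\gamma_{ik}b_{ik}+\rho_{ik}g_{ik}+\rho_{ki}g_{ki}\big).
\end{align*}
Write $x=(\xi,\rho)$, so that $\xi$ collects all states other than $\rho$, and split the saddle field accordingly:
\[
F:=(\nabla_{x_p}L,\,-\nabla_{x_d}L)=(\Phi,\,-g).
\]
This field contains no projection and is $C^1$ for $v>0$. Let $S:=\{\xi\mid(p^g,v)\in X\}$ and $\Omega:=\{x\mid\xi\in S,\ \rho\ge0\}$. Then \eqref{alg} becomes
\begin{equation}\label{compact}
\dot\xi=\Proj_S(\xi-\Phi(x))-\xi,\qquad\dot\rho=[g]^+_\rho .
\end{equation}
Under A3, trajectories stay in $\Omega$. Indeed,
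$\xi(t)=e^{-t}\xi(0)+\int_0^te^{\tau-t}\Proj_S(\xi-\Phi)\,d\tau$
is an average of points of $S$, and $\dot\rho_{ik}\ge0$ a.e.\ where $\rho_{ik}\le0$.

\subsection{Optimality of Equilibrium Point}

\begin{definition}
An equilibrium is a zero $x^*\in\Omega$ of the right-hand side of \eqref{compact}.
\end{definition}

By the variational characterization of $\Proj_S$, a point $x^*\in\Omega$ is an equilibrium exactly when
\begin{subequations}\label{kkt}
\begin{gather}
x_p^*\text{ is feasible},\qquad\ip{\rho^*}{g(x^*)}=0,\label{kkt:a}\\
\ip{\nabla_{x_p}L(x^*)}{x_p-x_p^*}\ge0\quad\text{for all }x\in\Omega.\label{kkt:b}
\end{gather}
\end{subequations}
These are the KKT conditions of ESOCP. Under A1, $L$ is convex in $x_p$ on $\Omega$, so they give
\begin{equation}\label{saddle}
L(x_p^*,x_d)\le L(x^*)\le L(x_p,x_d^*),\qquad x\in\Omega.
\end{equation}
Hence every equilibrium is primal-dual optimal. The multipliers need not be unique, and the proof depends on choosing them well.

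\begin{lemma}\label{lem:positive}
Under A0, A1 and A4, there is an equilibrium $x^*$ at which all $\rho^*_{ik}$ are positive.
\end{lemma}
Lemma~\ref{lem:positive} is proved in Appendix A.

\subsection{Convergence Analysis}

For an equilibrium $x^*$, define
\begin{align*}
\nu(x)&:=\xi-\Phi(x)-\Proj_S(\xi-\Phi(x)),\\
U(x)&:=\tfrac12\|x-x^*\|^2+\tfrac12\|\Phi(x)\|^2-\tfrac12\|\nu(x)\|^2,\\
D(x)&:=L(x_p,x_d^*)-L(x^*).
\end{align*}
On $\Omega$ we have $\|\nu\|=\operatorname{dist}(\xi-\Phi,S)\le\|\Phi\|$, with equality at $x^*$. Together with \eqref{saddle}, this gives
\begin{equation}\label{bounds}
U(x)\ge\tfrac12\|x-x^*\|^2,\qquad U(x^*)=0,\qquad D(x)\ge0 .
\end{equation}

\begin{lemma}\label{lem:energy}
Under A1 and A3, for every equilibrium $x^*$, every trajectory and all $0\le s\le t$,
\begin{equation}\label{energy}
U(x(t))+\int_s^tD(x(\tau))\,d\tau\le U(x(s))+\tfrac12\|g(x(s))\|^2 .
\end{equation}
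\end{lemma}

The two lemmas yield \cite[Theorem 7]{Wang}.

\begin{theorem}\label{thm}
Under A0, A1, A3 and A4, every trajectory of \eqref{alg} has a limit as $t\to\infty$. The limit is an equilibrium and is primal-dual optimal for ESOCP.
\end{theorem}
Lemma~\ref{lem:energy} and Theorem~\ref{thm} are proved in Appendix B.

\begin{remark}
Several ideas are borrowed. The function $U$ is the Lyapunov function of \cite{Wang} without its term $\frac12\|\dot\rho\|^2$. It is a squared distance plus the gap function of \cite{Fukushima}, a combination familiar from projection neural networks. Inequality \eqref{switch} below is an integrated form of the observation that $\|\dot\rho\|^2$ jumps only downward \cite{Feijer,CMLC}. Strictly complementary multipliers are used to describe limit motions in \cite{Hauswirth}, where their existence is assumed. In Lemma~\ref{lem:positive}, the conflict between the lower generation limit and the upper voltage limit comes from the exactness proofs in \cite{Gan,Li}, and an extremal argument for the sign of nodal prices appears for radial AC networks in \cite{Lavaei}. Passing to a limit motion and recentering $U$ at a limit point are classical devices, and the latter is also used in \cite{Wang}.
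\end{remark}

\section{Case Study}

This section is not needed for the proof. It shows that A1--A4 alone do not imply convergence, so that any proof has to use the standing conditions of \cite{Wang}.

Take a triangle with $r_{ik}=k_i=1$, limits $0\le p_i^g\le1$ and $1\le v_i\le9$, costs $f_i(p)=(p+3)^2$, and loads $p^d=(-2,-2,2)$. Then A1 holds, and A2 holds with $p^g=0$ and $v=(4,4,1)$. Consider the point
\begin{gather*}
p^g=0,\quad v=(5,5,\tfrac52),\quad P_{12}=P_{21}=\tfrac12,\quad l_{12}=1,\\
P_{13}=P_{23}=\tfrac32,\quad P_{31}=P_{32}=-1,\quad l_{13}=l_{23}=\tfrac12,
\end{gather*}
with $\hat p$ determined by $y=0$ and with $x_d=0$. It is feasible with all $g_{ik}<0$, so A4 holds.

Let $h(t):=\frac1{20}\cos(\sqrt2\,t)$. With indices taken modulo 3, add $h$ to each $P_{i,i+1}$, subtract $h$ from each $P_{i+1,i}$, and set $\gamma_{i,i+1}=\dot h$. Then $y$, $z$, $a$ and $\sum_k\gamma_{ik}$ remain zero, all $g_{ik}$ remain negative, and $b_{i,i+1}=-2h=\ddot h$. This is therefore a nonconstant periodic trajectory of \eqref{alg} that satisfies A3.

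\begin{remark}\label{rem:gap}
The proof of the last assertion of \cite[Lemma C.1]{Wang} identifies $\nabla_{x_d}L(x_p^*,x_d)$ with $\dot x_d$, although $\dot x_d$ is driven by $\nabla_{x_d}L(x_p,x_d)$. That step makes no use of A0, and its conclusion $\dot x_d=0$ fails on the trajectory above. Theorem~\ref{thm} confirms that the convergence result itself is correct in the setting of \cite{Wang}.
\end{remark}

\section{Conclusion}

Under the hypotheses of \cite{Wang}, convergence of its controller follows from one equilibrium with positive cone multipliers and one energy inequality. Positive loads and equal upper voltage limits enter only through Lemma~\ref{lem:positive}. The same proof therefore applies, under A1 and A3, to any network for which such an equilibrium exists. Line limits, which are also absent from \cite{Wang}, are not treated here.

\appendices

\section{Proof of Lemma \ref{lem:positive}}
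\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the KKT theorem in the following form \cite[Theorems 28.2 and 28.3]{Rockafellar}: if a differentiable convex program has a feasible point at which its nonaffine inequalities are strict, then every minimizer admits KKT multipliers.

\begin{proof}
\emph{1) Equal multipliers.} Feasible points satisfy
$P_{ik}^2/v_i+P_{ki}^2/v_k\le2(P_{ik}+P_{ki})/r_{ik}$,
which bounds $P$. The equations $a=0$ and $y=0$ then bound $l$ and $\hat p$, so ESOCP has a minimizer.

If $a_{ik}=b_{ik}=0$, then $P_{ik}^2-P_{ki}^2=l_{ik}(v_i-v_k)$, that is, $v_ig_{ik}=v_kg_{ki}$. The two cone constraints of a line can thus be replaced by the single constraint $g_{ik}+g_{ki}\le0$ without changing the feasible set. The KKT theorem for this form of the problem gives a solution of \eqref{kkt} with $\rho_{ik}=\rho_{ki}$. We omit the stars.

\emph{2) Positivity.} Put $c_{ik}:=P_{ik}/v_i$. At this equilibrium, \eqref{alg:P}--\eqref{alg:hat} give $\epsilon=0$, $\lambda_{ik}=-2\rho_{ik}/r_{ik}$ and
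\[
r_{ik}\gamma_{ik}=\mu_i-2\rho_{ik}(1/r_{ik}-c_{ik}).
\]
Since $\gamma_{ki}=-\gamma_{ik}$, it follows that
\begin{equation}\label{zero}
\rho_{ik}=0\ \Longrightarrow\ \mu_i+\mu_k=0 .
\end{equation}
So it suffices to prove that all $\mu_i$ are positive.

Suppose not, and among the nodes with $\mu_i\le0$ choose one with the largest $v_i$. By A0 and A1, $\partial L/\partial p_i^g=f_i'(p_i^g)-\mu_i>0$, so \eqref{kkt:b} forces $p_i^g=0$. Then $\sum_kP_{ik}=-p_i^d<0$, and $P_{ij}<0$ for some neighbor $j$. As $l_{ij}\ge0$,
\[
v_i-v_j=r_{ij}(2P_{ij}-r_{ij}l_{ij})<0 .
\]
Thus $v_i$ is below the common upper limit, and \eqref{kkt:b} gives
\begin{align*}
0\le\frac{\partial L}{\partial v_i}&=\sum_{k\in N_i}\big(\gamma_{ik}-\rho_{ik}c_{ik}^2\big)\\
&=\sum_{k\in N_i}\Big(\frac{\mu_i}{r_{ik}}-\rho_{ik}\frac{1+(1-r_{ik}c_{ik})^2}{r_{ik}^2}\Big).
\end{align*}
Since $\mu_i\le0$ and $\rho\ge0$, we get $\mu_i=0$ and $\rho_{ij}=0$. By \eqref{zero}, $\mu_j=0$. As $v_j>v_i$, this contradicts the choice of $i$.
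\end{proof}

\section{Proofs of Lemma \ref{lem:energy} and Theorem \ref{thm}}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\subsection{Proof of Lemma \ref{lem:energy}}

\begin{proof}
On $\Omega$, $L$ is convex in $x_p$ and affine in $x_d$, so
\[
\ip{F(x)}{x-x'}\ge L(x_p,x_d')-L(x_p',x_d),\qquad x,x'\in\Omega .
\]
Taking $x'=x^*$ and using \eqref{saddle} gives $\ip{F}{x-x^*}\ge D$. Exchanging $x$ and $x'$ and adding gives $\ip{F(x)-F(x')}{x-x'}\ge0$. Difference quotients along a trajectory then give $\ip{\dot x}{\dot F}\ge0$, that is, $\ip{\dot\xi}{\dot\Phi}\ge\ip{\dot\rho}{\dot g}$ a.e.

The function $\frac12\operatorname{dist}(\cdot,S)^2$ is $C^1$ with gradient $\mathrm{id}-\Proj_S$, so $U$ is $C^1$. Using $\dot\xi=-\Phi-\nu$, we obtain a.e.
\begin{align*}
\dot U&=\ip{x-x^*}{\dot x}+\ip{\Phi}{\dot\Phi}-\ip{\nu}{\dot\xi-\dot\Phi}\\
&=-\ip{F}{x-x^*}-\ip{\dot\xi}{\dot\Phi}\\
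&\qquad-\ip{\nu}{\xi+\dot\xi-\xi^*}-\ip{\rho^*-\rho}{\dot\rho-g}.
\end{align*}
The third inner product is nonnegative, because $\nu$ is an outer normal to $S$ at $\xi+\dot\xi=\Proj_S(\xi-\Phi)$. So is the fourth, because $\dot\rho_{ik}\ge g_{ik}$ with equality unless $\rho_{ik}=0$. Hence
\[
\dot U\le-D-\ip{\dot\rho}{\dot g}.
\]

It remains to show for each component, with indices dropped, that
\begin{equation}\label{switch}
\int_s^t\dot\rho\,\dot g\,d\tau\ge-\tfrac12g(s)^2 .
\end{equation}
We have $\dot\rho=g$ a.e.\ on the open set $O:=\{\tau\in(s,t)\mid\rho>0\text{ or }g>0\}$, and $\dot\rho=0$ a.e.\ off it. The integral is therefore the sum of $\frac12g(\tau_2)^2-\frac12g(\tau_1)^2$ over the at most countably many components $(\tau_1,\tau_2)$ of $O$. If $\tau_1>s$, then $\rho(\tau_1)=0$ and $g(\tau_1)\le0$. In fact $g(\tau_1)=0$, since otherwise $g<0$ and $\rho=0$ would persist just after $\tau_1$. Only a component with $\tau_1=s$ can thus contribute a negative amount, and \eqref{switch} follows.
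\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Take $x^*$ from Lemma~\ref{lem:positive} and put $c_{ik}:=P_{ik}^*/v_i^*$. The tangent plane of $P_{ik}^2/v_i$ at $x^*$ is $2c_{ik}P_{ik}-c_{ik}^2v_i$. Subtracting from $D$ its linear part at $x^*$, which is nonnegative by \eqref{kkt:b}, we find on $\Omega$ that
\begin{align}
D\ge{}&\tfrac\alpha2\|p^g-p^{g*}\|^2+\tfrac12\|y\|^2+\tfrac12\|z\|^2\nonumber\\
&+\sum\nolimits_i\sum\nolimits_{k\in N_i}\rho_{ik}^*(P_{ik}-c_{ik}v_i)^2/v_i.\label{diss}
\end{align}

\emph{1) A limit motion.} By \eqref{bounds} and \eqref{energy}, $x(t)$ is bounded and $\int_0^\infty D\,dt<\infty$. Then $\dot x$ is bounded too. By the Arzel\`a--Ascoli theorem, there are $t_j\to\infty$ such that $x(t_j+\cdot)$ converges locally uniformly to a bounded Lipschitz function $\bar x:\mathbb R\to\Omega$. Until the end of step 2, all variables are evaluated along $\bar x$.

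The tails of $\int D\,dt$ tend to zero, so $D\equiv0$ along $\bar x$. By \eqref{diss},
\begin{equation}\label{limit}
p^g\equiv p^{g*},\qquad y\equiv z\equiv0,\qquad P_{ik}\equiv c_{ik}v_i .
\end{equation}
Equations \eqref{alg:p}--\eqref{alg:dual} have continuous right-hand sides and pass to the limit in integral form. So does the inequality $\dot\rho_{ik}\ge g_{ik}$, with equality on intervals where $\rho_{ik}>0$. Where $\rho_{ik}=0$, it is at a minimum, so its derivative is zero if it exists. Hence
\begin{equation}\label{rho}
\dot\rho_{ik}\ge g_{ik},\qquad\dot\rho_{ik}\in\{0,g_{ik}\}\qquad\text{a.e.}
\end{equation}

\emph{2) The limit motion is an equilibrium.} We use repeatedly that a bounded function with constant derivative is constant. By \eqref{limit} and \eqref{alg:dual}, $\mu$ and $\epsilon$ are constant. Then $\hat p$ is constant by \eqref{alg:hat}, $v$ by $y\equiv0$, $P$ by \eqref{limit}, and $\gamma$ by $\dot\gamma=b$.

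Fix a line. Since $P_{ik}^*+P_{ki}^*=r_{ik}l_{ik}^*\ge0$, its ends can be named so that $c_{ik}\ge0$. By \eqref{alg:P}, $\lambda_{ik}+2c_{ik}\rho_{ik}$ is constant, so $a_{ik}+2c_{ik}\dot\rho_{ik}=0$. By \eqref{rho}, at almost every time
\[
a_{ik}=0\qquad\text{or}\qquad a_{ik}+2c_{ik}g_{ik}=0 .
\]
These are affine equations in $l_{ik}$ with constant coefficients and nonzero slopes $-r_{ik}$ and $-r_{ik}-2c_{ik}$. The continuous function $l_{ik}$ thus takes at most two values, and so it is constant.

Now $a$ and $g$ are constant, and hence so is $\lambda$. Since $\rho$ is bounded, \eqref{rho} gives $g\le0$ and then $\dot\rho\le0$. But $\rho_{ik}+\rho_{ki}$ is constant by \eqref{alg:l}, so both terms are constant. Finally, $g_{ik}=\dot\rho_{ik}=0$ if $\rho_{ik}>0$. Thus $\bar x$ is constant and $[g]^+_\rho=0$, so $\bar x$ is an equilibrium.

\emph{3) Convergence.} The point $\bar x_p$ is feasible and has generation $p^{g*}$, so $0=D(\bar x)=\ip{\rho^*}{g(\bar x)}$. As $g(\bar x)\le0$ and all $\rho_{ik}^*>0$, we get $g(\bar x)=0$. Let $\bar U$ be the function $U$ centered at $\bar x$. Lemma~\ref{lem:energy} and \eqref{bounds}, applied to this equilibrium, give
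\[
\sup_{t\ge t_j}\tfrac12\|x(t)-\bar x\|^2\le\bar U(x(t_j))+\tfrac12\|g(x(t_j))\|^2 .
\]
The right side tends to zero, because $x(t_j)\to\bar x$ and both $\bar U$ and $g$ are continuous and vanish at $\bar x$. Therefore $x(t)\to\bar x$, and $\bar x$ is primal-dual optimal by \eqref{saddle}.
\end{proof}

\end{document}
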